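# Rounding in Place of Noise: Sharp Dimension Dependence for the Generalization of Full-Batch GD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample complexity of full-batch training on smooth nonconvex losses depends on the dimension $d$, and we show that the optimal dependence is attained without randomness. The main tool is a fixed rounding map of $\mathbb R^d$. Gradient Descent (GD) with a constant step size and iterates rounded by this map finds an $\epsilon$-stationary point of the population risk from $O(\sqrt d/\epsilon^5)$ examples. The guarantee holds even for losses designed with knowledge of the map. Its dependence on $d$ is the square root of that of uniform convergence, a saving that full-batch methods previously obtained by injecting noise. A second map, which can be evaluated in polynomial time, needs $O(d^{2/3}/\epsilon^{14/3})$ examples. We also prove two lower bounds for $\epsilon\le c/\sqrt{\log d}$. Without rounding, GD needs $\Omega(d/\log d)$ examples, whatever its step sizes, momentum and stopping time. Every full-batch algorithm with polynomially many queries, randomized or not, needs $\Omega(\sqrt d/\log^{3/2}d)$ examples.

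**Keywords:** Full-Batch GD, Generalization Error, Smooth Nonconvex Optimization, Deterministic Rounding

## 1 Introduction

The generalization of gradient methods is often attributed to their randomness. Stability analyses of Stochastic Gradient Descent (SGD) on nonconvex losses exploit the sampling of examples [2], and analyses of noisy methods exploit the injected noise [6, 7]. Experiments nevertheless show that training with the full batch can generalize well [3].

Nikolakakis, Haddadpour, Karbasi and Kalogerias [1] gave theoretical support to this observation, with dimension-free bounds for full-batch GD on smooth losses. For convex losses their excess risk matches that of SGD. For nonconvex losses their bound grows exponentially with the sum of the step sizes. With $n$ examples it covers a total step length of order $\log n$, which guarantees a population gradient of order $1/\sqrt{\log n}$.

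For longer full-batch training there are two general tools. Uniform convergence applies to deterministic algorithms and requires a sample size linear in $d$. Adding Gaussian noise to the gradients reduces this to about $\sqrt d$. This leads to the question: "How many examples does full-batch training need on smooth nonconvex losses, and does it need fewer when it is randomized?"

We settle both parts as far as the dimension is concerned. Exact GD needs $\tilde\Theta(d)$ examples. The best full-batch algorithm needs $\tilde\Theta(\sqrt d)$, and it can be taken to be deterministic: it is GD on a suitable discrete set of parameters. Table 1 summarizes the results.

| Algorithm | Randomness | Sufficient $n$ | Necessary $n$ |
|---|---|---|---|
| Exact GD | none | $\tilde O(d/\epsilon^2)$, uniform convergence | $\tilde\Omega(d)$ **(this work)** |
| Rounded GD, polynomial time | none | $O(d^{2/3}/\epsilon^{14/3})$ **(this work)** | $\tilde\Omega(\sqrt d)$ **(this work)** |
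| Rounded GD | none | $O(\sqrt d/\epsilon^5)$ **(this work)** | $\tilde\Omega(\sqrt d)$ **(this work)** |
| Best full-batch algorithm | any | $\tilde O(\sqrt d)\,\mathrm{poly}(1/\epsilon)$, via [7] | $\tilde\Omega(\sqrt d)$ **(this work)** |
| One-pass SGD | sampling | $O(1/\epsilon^4)$ [4] | no dependence on $d$ |

*Table 1: Examples needed for a population gradient of norm at most $\epsilon$. The lower bounds hold for $\epsilon\le c/\sqrt{\log d}$. The bounds $\tilde\Omega(\sqrt d)$ assume polynomially many queries.*

## 2 Related Work and Contributions

Amir et al. [8] introduced the full-batch oracle model and separated it from SGD in iteration complexity, for nonsmooth convex losses in very high dimension. For GD on such losses, later work reduced the dimension in which overfitting occurs to polynomial and then to linear in $n$ [9, 10, 11]. These constructions rely on nonsmoothness. For smooth nonconvex losses, covering arguments give uniform convergence of gradients with $n$ nearly linear in $d$ [5]. In a single-index model, Kovačević et al. [12] show that full-batch GD can need fewer examples than one-pass SGD. Our results concern the worst case over smooth losses.

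Our first contribution is a deterministic way to reach the $\sqrt d$ rate. In adaptive data analysis, noise addition answers $k$ queries from about $\sqrt k$ examples [7], while the description-length argument for rounded answers needs about $k$ [6]. A gradient consists of $d$ queries, so that argument gives a linear dependence on $d$. Randomized partitions of $\mathbb R^d$ support more stable rounding [14, 15], provided that their randomness is independent of the problem. Deterministic partitions, including shifted cube tilings, have been used to limit the number of cells met by a very small ball [16].

We instead limit the number of cells met by a *zonotope*, a set that contains all the gradients obtained by choosing one example from each of $n$ pairs. A zonotope may be much longer than a cell, yet one fixed map rounds every such set to few points (Theorem 3). The map is built from a random periodic covering, in the manner of Rogers [17]. We pass from counting to generalization by the classical symmetrization argument; see also [18]. To our knowledge, this gives the first deterministic full-batch algorithm for general smooth losses whose sample complexity is sublinear in $d$ and polynomial in $1/\epsilon$.

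Our second contribution is a pair of lower bounds that locate the critical dimensions at $d\approx n$ for exact GD and $d\approx n^2$ for arbitrary full-batch algorithms. The quadratic threshold is familiar from adaptive data analysis [13], but the queries used there are not gradients of a uniformly smooth loss. We borrow the chain of Carmon et al. [19], the use of random rotations [8, 19], and the idea of making the iterates encode the sample [9]. We combine them with repeated tensor squaring and a smooth extension from narrow cells, which yields the sharp dimensions.

## 3 Problem Statement

Let $f(w,z)\ge0$ be the loss of $w\in\mathbb R^d$ on an example $z$, and let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mathcal D$. The population and empirical risks are
$$R(w)=\mathbb E_{Z\sim\mathcal D}f(w,Z),\qquad R_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),$$
and $R^*=\inf_wR(w)$. Norms are Euclidean and $B$ is the closed unit ball. The letters $C,c$ denote positive absolute constants whose values may change.

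**Assumption 1 (Smooth Loss).** For every $z$, the gradient of $f(\cdot,z)$ is $\beta$-Lipschitz.

**Assumption 2 (Bounded Gradient Deviation).** For all $w$ and $z$, $\|\nabla f(w,z)-\nabla R(w)\|\le\sigma$.

The loss need not be convex or Lipschitz. We write $\mathcal P_d$ for the class of problems $(f,\mathcal D)$ with $\beta=\sigma=1$ and $f(0,z)\le1$ for all $z$. A point $w$ is $\epsilon$-stationary if $\|\nabla R(w)\|\le\epsilon$.

**Definition 1 (Full-Batch Algorithm).** A *full-batch algorithm* accesses the problem only by querying points adaptively. At each point it receives the value of $R_S$ and all derivatives of $R_S$ that exist there. It may use randomness and unlimited computation. It is a *span algorithm* if it starts at $0$, and every query and the output lie in the span of the gradients received earlier.

Span algorithms include GD, the heavy ball method and Nesterov's method, with weight decay and with data-dependent step sizes and stopping times.

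## 4 Rounding Maps and Generalization Error

An *$(n,\ell)$-zonotope* is a set $K=x+\sum_{i=1}^n[-v_i,v_i]\subset\mathbb R^d$ with $\sum_i\|v_i\|\le\ell$.

**Definition 2 (Rounding Entropy).** A *rounding map* is a measurable map $Q:\mathbb R^d\to\mathbb R^d$ with countable range and $\|Q(x)-x\|\le1$ for all $x$. It has *$(n,\ell)$-entropy at most $\kappa$* if $|Q(K)|\le e^\kappa$ for every $(n,\ell)$-zonotope $K$.

Ordinary coordinatewise rounding has large entropy: an arbitrarily short zonotope centered at a corner of a cell can have $2^{\min\{n,d\}}$ images. The next result shows that much better maps exist.

**Theorem 3 (Rounding Entropy).** Let $n,d\ge1$ and $\ell\ge1$.

(a) There is a rounding map with $(n,\ell)$-entropy at most $\ell\sqrt d+C\log(2nd\ell)$.

(b) There is a rounding map with $(n,\ell)$-entropy at most $\frac32(\ell d)^{2/3}+C\log(2nd\ell)$, whose description length and evaluation cost, in arithmetic operations, are polynomial in $n$, $d$ and $\log(2\ell)$.

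We obtain both maps by the probabilistic method. Each is fixed once, as a function of $(n,d,\ell)$, and then works for all problems.

Given a fixed initial point $W_1$, fixed step sizes $0\le\eta_t\le\eta$ and the precision $\rho=\eta\sigma/\ell$, *rounded GD* is the iteration
$$W_{t+1}=\rho\,Q\!\left(\frac{W_t-\eta_t\nabla R_S(W_t)}{\rho}\right),\qquad t=1,\dots,T. \tag{1}$$
This algorithm is deterministic and symmetric in the examples.

**Theorem 4 (Generalization Error).** Suppose that Assumption 2 holds and that $Q$ has $(n,\ell)$-entropy at most $\kappa$, where $\kappa\ge1$. Let $g(w,z)$ take values in a Euclidean space, with $\|g(w,z)-\mathbb Eg(w,Z)\|\le1$. Then, with probability at least $1-\delta$, the iterates (1) satisfy
$$\max_{t\le T+1}\Big\|\frac1n\sum_{i=1}^ng(W_t,z_i)-\mathbb E_Zg(W_t,Z)\Big\|\le4\sqrt{\frac{T\kappa+\log(3/\delta)}{n}}.$$

We prove Theorems 3 and 4 in Appendix A. For a loss with values in $[0,1]$, the choice $g=f$ and map (a) give a generalization error of $\tilde O\big((T\ell\sqrt d/n)^{1/2}\big)$. This bound is polynomial in $T$ for constant step sizes, and it does not require the trajectory to be stable.

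## 5 Full-Batch GD

We first apply Theorem 4 to the gradients. We then show that the rounding cannot be omitted, and that no full-batch algorithm has a better exponent of $d$.

### 5.1 Rounded Iterates

**Theorem 5 (Stationarity/Excess Risk: Rounded GD).** Under Assumption 1 and the conditions of Theorem 4, run (1) with $\eta_t=\eta=1/\beta$. Let $\widehat W$ minimize $\|\nabla R_S(W_t)\|$ over $t\le T$, and set $\zeta=4\sigma\sqrt{(T\kappa+\log(3/\delta))/n}$. With probability at least $1-\delta$,
$$\|\nabla R(\widehat W)\|\le\sqrt{\frac{2\beta R(W_1)}{T}}+\frac\sigma\ell+3\zeta .$$
If in addition $\|\nabla R(w)\|^2\ge2\mu(R(w)-R^*)$ for all $w$ and some $0<\mu\le\beta$, then on the same event
$$R(W_{T+1})-R^*\le e^{-\mu T/\beta}R(W_1)+\frac{(\zeta+\sigma/\ell)^2}{2\mu}.$$

**Corollary 6 (Sample Complexity).** Let $\epsilon\in(0,1]$, $W_1=0$, $T=\lceil18/\epsilon^2\rceil$ and $\ell=3/\epsilon$. For every problem in $\mathcal P_d$, rounded GD with map (a) returns an $\epsilon$-stationary point with probability at least $1-\delta$, provided that
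$$n\ge C\left(\frac{\sqrt d}{\epsilon^5}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$
With map (b), the same holds with $d^{2/3}/\epsilon^{14/3}$ in place of $\sqrt d/\epsilon^5$.

The proofs appear in Appendix B. In particular, deterministic training attains a population gradient of order $(\sqrt d/n)^{1/5}$. This is polynomially small even with $n^{1.99}$ parameters.

**Remark.** Assumption 2 is used only at points that the algorithm can reach. If we assume only non-negativity, $1$-smoothness and $f(0,z)\le1$, then $O(\sqrt d/\epsilon^8)$ examples suffice at constant confidence (Appendix B).

### 5.2 Exact Iterates

Without rounding, a number of parameters slightly larger than $n$ already prevents any polynomial rate.

**Theorem 7 (Lower Bound: Exact GD).** Let $n\ge2$ and $d\ge Cn\log n$. There is a problem in $\mathcal P_d$, with a Lipschitz loss, such that for every sample of size $n$, every query and output $w$ of every span algorithm satisfies
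$$\|\nabla R(w)\|\ge c/\sqrt{\log n}.$$

In the construction, each example contributes to the first gradient with weight $1/n$. A chain of $O(\log n)$ links magnifies these contributions until the parameters identify the sample. The last link acts only on examples outside the sample. It creates a population gradient that is absent from the empirical risk.

### 5.3 General Full-Batch Algorithms

**Theorem 8 (Lower Bound: Full-Batch Algorithms).** Let $n\ge2$, $q\ge1$ and $d\ge Cn^2\log^2(n)\log(nq)$. For every full-batch algorithm with at most $q$ queries there is a problem in $\mathcal P_d$, with a Lipschitz loss, on which its output $\widehat W$ from $n$ examples satisfies
$$\mathbb P\big(\|\nabla R(\widehat W)\|\ge c/\sqrt{\log n}\big)\ge9/10 .$$

We prove Theorems 7 and 8 in Appendix C. The threshold $d\approx n^2$ comes from comparing two scales. Neighboring samples produce directions at distance about $1/n$, while a unit perturbation moves only about $1/\sqrt d$ along any hidden direction.

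For $\epsilon\le c/\sqrt{\log d}$ and polynomial $q$, the two theorems give the lower bounds $\Omega(d/\log d)$ and $\Omega(\sqrt d/\log^{3/2}d)$. When $1/\epsilon$ is polylogarithmic in $d$, these match uniform convergence and Corollary 6, respectively, up to logarithmic factors.

**Remark.** The level $1/\sqrt{\log n}$ is the largest possible. Let $W_t$ and $w_t$ be exact GD on $R_S$ and on $R$, with unit steps. Since $w_t$ does not depend on $S$,
$$\mathbb E\|W_{t+1}-w_{t+1}\|\le2\,\mathbb E\|W_t-w_t\|+n^{-1/2}.$$
The trajectories therefore stay within expected distance $O(n^{-1/4})$ for $\lceil\frac14\log_2n\rceil$ steps. Thus exact GD reaches a population gradient of order $1/\sqrt{\log n}$ in every dimension.

## 6 Conclusion

On smooth nonconvex losses, exact GD attains polynomial rates up to dimension about $n$, and the best full-batch algorithm does so up to dimension about $n^2$. A fixed rounding map reaches the second threshold, so injected noise does not improve the exponent of $d$. Removing the remaining factor $\sqrt d$ requires leaving the full-batch model, as SGD does.

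We have not determined the optimal power of $\epsilon$. The optimal map has an exponentially long description, and we do not know whether the exponent $1/2$ can be attained deterministically in polynomial time. An explicit construction of either map is also open.

## References

1. K. Nikolakakis, F. Haddadpour, A. Karbasi, D. Kalogerias. Beyond Lipschitz: sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446.
2. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
3. J. Geiping, M. Goldblum, P. Pope, M. Moeller, T. Goldstein. Stochastic training is not necessary for generalization. ICLR, 2022.
4. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
5. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.
6. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
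7. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
8. I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). arXiv:2107.00469.
9. M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058.
10. R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
11. T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
12. F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
13. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
14. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
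15. M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
16. P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS, 2023.
17. C. A. Rogers. A note on coverings. Mathematika, 1957.
18. T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
19. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.
20. R. Schneider. Convex Bodies: The Brunn–Minkowski Theory. Cambridge University Press, 2014.
21. M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS, 1994.
22. J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 1973.
23. E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal., 2009.

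## Appendix A. Rounding Maps: Proof of Theorem 3 and Theorem 4

Both constructions are periodic and use the same discretization. Fix a length $L$, a period $p\ge\max\{L,1\}$ and a tolerance $\gamma\le1$, and put $h=\gamma/((n+1)\sqrt d)$. Let $\mathcal K$ be the family of $(n,L)$-zonotopes with $x\in[0,p)^d$ and $x,v_1,\dots,v_n\in h\mathbb Z^d$. It includes the single points of this grid, and
$$\log|\mathcal K|\le P:=(n+1)d\log(3p/h).$$
After a translation by $p\mathbb Z^d$, every $(n,L)$-zonotope is within Hausdorff distance $\gamma$ of a member of $\mathcal K$. To see this, round all coordinates of $x,v_1,\dots,v_n$ toward zero.

### A.1 Proof of Theorem 3(a)

Take $L=\ell$, $p=2\ell+4$, $\gamma=1/(2d)$ and $\Lambda=2P+2$. Let $\Pi$ be a Poisson process on $[0,p)^d$ with intensity $\Lambda/\mathrm{vol}(B)$, and let $\mathcal C=\Pi+p\mathbb Z^d$. For any Borel set $A$ of diameter less than $p$, the count $|\mathcal C\cap A|$ is Poisson with mean $\Lambda\,\mathrm{vol}(A)/\mathrm{vol}(B)$.

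Since $(1-\gamma)^d\ge1/2$, a ball of radius $1-\gamma$ misses $\mathcal C$ with probability at most $e^{-\Lambda/2}$. A union bound over the grid points shows that $\mathcal C+B=\mathbb R^d$, except with probability at most $e^{P-\Lambda/2}=e^{-1}$.

Urysohn's inequality [20] states that every convex body $A$ satisfies
$$\big(\mathrm{vol}(A)/\mathrm{vol}(B)\big)^{1/d}\le\mathbb E\max_{a\in A}\langle a,\theta\rangle,$$
where $\theta$ is uniform on the unit sphere. Since $\mathbb E|\langle v_i,\theta\rangle|\le\|v_i\|/\sqrt d$, each $K\in\mathcal K$ satisfies
$$\frac{\mathrm{vol}(K+(1+\gamma)B)}{\mathrm{vol}(B)}\le\Big(1+\gamma+\frac\ell{\sqrt d}\Big)^d\le2e^{\ell\sqrt d}.$$
The set $K+(1+\gamma)B$ has diameter less than $p$. The number $N$ of points of $\mathcal C$ in it is therefore Poisson with mean at most $m=2\Lambda e^{\ell\sqrt d}$, and
$$\mathbb P(N\ge3m)\le e^{-3m}\,\mathbb Ee^N\le e^{-m}.$$
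The union of these events over $\mathcal K$ has probability at most $e^{P-2\Lambda}\le e^{-4}$.

Hence some realization of $\mathcal C$ has both properties. Let $Q$ select a nearest point of $\mathcal C$, with lexicographic tie-breaking. For every $(n,\ell)$-zonotope $K$, periodicity and the discretization give
$$|Q(K)|\le|\mathcal C\cap(K+B)|\le6\Lambda e^{\ell\sqrt d}.$$
Finally, $\log(6\Lambda)\le C\log(2nd\ell)$. ∎

### A.2 Proof of Theorem 3(b)

We construct a map with error at most $1/2$ in each coordinate, and bound its number of images on $(n,L)$-zonotopes for $L=\ell\sqrt d/2$. Rescaling space by $2/\sqrt d$ then gives the claim.

**A volume bound.** Let $I=[-\frac12,\frac12]$, and let $K$ be an $(n,L)$-zonotope with generator matrix $V=(v_1,\dots,v_n)$. The volume of a sum of segments is the sum of the absolute determinants of all $d$-element subfamilies [20]. Thus
$$\mathrm{vol}(K+I^d)=\sum_{r\ge0}2^r\sum_{|E|=|F|=r}|\det V_{E,F}|,$$
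where $E$ indexes rows and $F$ indexes columns. By Cauchy–Schwarz, Cauchy–Binet and Hadamard's inequality,
$$\sum_E|\det V_{E,F}|\le\binom dr^{1/2}\prod_{i\in F}\|v_i\|.$$
The sum of these products over $F$ is at most $L^r/r!$. Using $\sum a_r^{3/2}\le(\sum a_r)^{3/2}$, we obtain
$$\mathrm{vol}(K+I^d)\le\sum_{r\ge0}\frac{(\ell d)^r}{(r!)^{3/2}}\le\exp\!\Big(\tfrac32(\ell d)^{2/3}\Big). \tag{2}$$
The same bound holds for coordinate projections of $K$, with the cube of the corresponding dimension. Enlarging the cube by a factor at most $1+1/d$ multiplies the bound by at most $e$. Let $D$ be $e$ times the right side of (2).

**The map.** Take $\gamma=1/(4d)$ and powers of two $M\in[2d,4d)$ and $p\in[2L+4,4L+8)$. Let $\Gamma=M^{-1}\mathbb Z$, and let $k$ be the least even integer above $2(P+\log(16d))$. Draw independent functions
$$h_j:(\Gamma/p\mathbb Z)^{j-1}\to\{0,1/M,\dots,(M-1)/M\},\qquad j=1,\dots,d,$$
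each with uniform, $k$-wise independent values. One may use random polynomials of degree less than $k$ over the field with $(pM)^d$ elements, truncated to $\log_2M$ bits. These have polynomial description length and evaluation cost.

To round $x$, choose $c_j$ successively as a nearest point to $x_j$ in $\mathbb Z+h_j(c_1,\dots,c_{j-1})$. Call a sequence *admissible* if each of its entries lies in the coset prescribed by the earlier entries. The set of admissible points of $\Gamma^d$ is $p\mathbb Z^d$-periodic. It therefore suffices to count the admissible points in $A=K+(1+2\gamma)I^d$ for each $K\in\mathcal K$.

**The count.** For $c\in\Gamma^j$, define
$$Y(c)=M^{-(d-j)}\,\big|\{y\in\Gamma^d\cap A:\ y\text{ begins with }c\}\big|.$$
Place disjoint cubes of side $1/M$ around the last $d-j$ coordinates of these points. Since $2\gamma+1/M\le1/d$, the volume bound gives $Y(c)\le D$.

Let $N_j$ be the sum of $Y(c)$ over admissible $c\in\Gamma^j$. Then $N_0\le D$, and $N_d$ is the required count. Conditionally on $h_1,\dots,h_j$,
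$$N_{j+1}=\sum_{c\text{ admissible}}X_c,\qquad X_c=\sum_{y\in\mathbb Z+h_{j+1}(c)}Y(c,y),\qquad\mathbb EX_c=Y(c).$$
The width of $A$ in every coordinate is less than $p-1$. Hence $0\le X_c\le pD$, and the prefixes with $Y(c)>0$ are distinct modulo $p$. The corresponding variables $X_c$ are $k$-wise independent.

By [21, Lemma 2.3], for even $k\ge4$, a sum of $k$-wise independent $[0,1]$-valued variables with total mean $m$ deviates from $m$ by at least $a$ with probability at most $8((km+k^2)/a^2)^{k/2}$. For $a=m/d+3dk$ this is at most $8\cdot6^{-k/2}\le e^{-P}/(2d)$. So with probability at least $1/2$, for all $K\in\mathcal K$ and all $j<d$,
$$N_{j+1}\le(1+1/d)N_j+3dkpD.$$
Fix functions $h_j$ for which this holds. Then $N_d\le e(1+3d^2kp)D$, and taking logarithms completes the proof. ∎

### A.3 Proof of Theorem 4

Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$. For $\tau\in\{\pm1\}^n$, let $S_\tau$ contain $z_i$ when $\tau_i=1$ and $z_i'$ otherwise. For fixed $w$ and $t$,
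$$\frac{w-\eta_t\nabla R_{S_\tau}(w)}\rho=x+\sum_i\tau_iv_i,\qquad v_i=\frac{\eta_t\big(\nabla f(w,z_i')-\nabla f(w,z_i)\big)}{2n\rho},$$
where $x$ does not depend on $\tau$ and $\|v_i\|\le\ell/n$. Thus each iterate has at most $e^\kappa$ possible successors as $\tau$ varies.

Let $\mathcal W$ be the set of all iterates, up to time $T+1$, of all $2^n$ runs. It is unchanged when any $z_i$ is swapped with $z_i'$, and
$$|\mathcal W|\le\sum_{t=0}^Te^{t\kappa}\le2e^{T\kappa}.$$

For vectors with $\|a_i\|\le2$, uniform signs $\tau_i$ and a standard Gaussian vector $\xi$,
$$\mathbb E\,e^{\|\sum_i\tau_ia_i\|^2/(16n)}=\mathbb E\,e^{\langle\xi,\sum_i\tau_ia_i\rangle/\sqrt{8n}}\le\mathbb E\,e^{\sum_i\langle\xi,a_i\rangle^2/(16n)}\le\frac1n\sum_i\mathbb E\,e^{\langle\xi,a_i\rangle^2/16}\le\sqrt2. \tag{3}$$

Let $\Delta$ be the maximum in the theorem, and put $a_i(w)=g(w,z_i)-g(w,z_i')$. We apply Jensen's inequality conditionally on $S$, then invariance under swaps, and then (3):
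$$\mathbb Ee^{n\Delta^2/16}\le\mathbb E\sum_{w\in\mathcal W}e^{\|\sum_ia_i(w)\|^2/(16n)}=\mathbb E\sum_{w\in\mathcal W}\mathbb E_\tau e^{\|\sum_i\tau_ia_i(w)\|^2/(16n)}\le3e^{T\kappa}.$$
Markov's inequality gives the result. ∎

## Appendix B. Rounded GD: Proof of Theorem 5 and Corollary 6

Apply Theorem 4 with $g=\nabla f/\sigma$. On its event, $\|\nabla R_S(W_t)-\nabla R(W_t)\|\le\zeta$ for all $t$. Hence
$$W_{t+1}=W_t-\frac{\nabla R(W_t)+e_t}{\beta},\qquad\|e_t\|\le\zeta+\sigma/\ell.$$
Smoothness gives
$$R(W_{t+1})\le R(W_t)-\frac{\|\nabla R(W_t)\|^2}{2\beta}+\frac{\|e_t\|^2}{2\beta}. \tag{4}$$
Summing (4) and using $R\ge0$, we find
$$\min_{t\le T}\|\nabla R(W_t)\|\le\sqrt{2\beta R(W_1)/T}+\zeta+\sigma/\ell.$$
Selecting the iterate by its empirical gradient adds at most $2\zeta$. For the second claim, substitute $\|\nabla R\|^2\ge2\mu(R-R^*)$ into (4) and solve the recursion. This proves Theorem 5.

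With the parameters of Corollary 6, the first two terms of the stationarity bound are each at most $\epsilon/3$. The third is at most $\epsilon/3$ when $n\ge1296\,(T\kappa+\log(3/\delta))/\epsilon^2$. Substitute the entropies of Theorem 3. Their logarithmic parts contribute $O(\epsilon^{-4}\log(6nd/\epsilon))$. This is at most $n/2$ for large $C$, because $n\ge C\sqrt d\,\epsilon^{-14/3}$ in both cases. ∎

For the remark in Section 5.1, keep the same $T$ and take $\rho=\epsilon/3$. Inequality (4) for $R_S$, with only the rounding error, gives $\sum_t\|\nabla R_S(W_t)\|^2\le2+T\rho^2\le5$ on every sample. All reachable points therefore have norm $O(1/\epsilon)$. Non-negativity and smoothness give $\|\nabla f(w,z)\|\le\sqrt2+\|w\|$. We may thus take $\sigma=C/\epsilon$ and $\ell=\sigma/\rho$, and then $n\ge C\sqrt d/\epsilon^8$ suffices.

## Appendix C. Lower Bounds: Proof of Theorem 7 and Theorem 8

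Let $\mathcal D$ be uniform on $\{1,\dots,2n\}$. We represent a sample by its count vector $s\in\mathbb Z_{\ge0}^{2n}$. There are $\binom{3n-1}{n}\le8^n$ count vectors.

Set $J=\lceil\log_2(8n^2)\rceil$ and $b=\lfloor d/(J+2)\rfloor$. Write $w=(w_0,\dots,w_{J+1})$, where $w_0,\dots,w_J\in\mathbb R^b$ and $w_{J+1}$ holds the remaining coordinates. In both theorems we may assume $b\ge Cn$. Fix orthonormal vectors $e_0,\dots,e_{2n}\in\mathbb R^b$ and a unit vector $e_*$ in the last block.

### C.1 Directions That Encode the Sample

**Lemma 9.** There are unit vectors $\Phi_j(s)\in\mathbb R^b$, $0\le j\le J$, with
$$\lambda_s\Phi_0(s)=e_0+\frac1n\sum_zs_ze_z,\qquad\lambda_s\in[1,\sqrt2],$$
such that for $s\ne s'$ the distances $\delta_j=\|\Phi_j(s)-\Phi_j(s')\|$ satisfy
$$\frac{\|s-s'\|}{4n}\le\delta_j\le\sqrt2,\qquad\delta_{j+1}\le3\delta_j,\qquad\delta_J\ge\frac12 .$$

**Proof.** The first display defines $\Phi_0$. The two unnormalized vectors have norm at most $\sqrt2$ and span a parallelogram of area at least $\|s-s'\|/n$. The sine of their angle, and hence $\delta_0$, is at least $\|s-s'\|/(2n)$. In particular, $a=\langle\Phi_0(s),\Phi_0(s')\rangle$ lies in $(0,1-1/(8n^2)]$.

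The tensor powers $\Phi_0(s)^{\otimes2^j}$ are unit vectors with squared distances $\bar\delta_j^2=2(1-a^{2^j})$. These increase with $j$, are at most $2$, and satisfy $\bar\delta_{j+1}^2\le2\bar\delta_j^2$ and $\bar\delta_J^2\ge2(1-1/e)>1$.

For each $j\ge1$, apply the Johnson–Lindenstrauss lemma to these at most $8^n$ vectors and the origin. It gives a linear map into $\mathbb R^{b-1}$ that multiplies all their distances by factors in $[1/2,1/\sqrt2]$. Follow it by the lift $x\mapsto(x,\sqrt{1-\|x\|^2})$, which multiplies distances in the ball of radius $1/\sqrt2$ by factors in $[1,\sqrt2]$. The resulting unit vectors $\Phi_j(s)$ have $\bar\delta_j/2\le\delta_j\le\bar\delta_j$, and the claims follow. ∎

Define the open *cell* $\Omega_j(s)$ as the set of $u\in\mathbb R^b$ such that, for all $s'\ne s$,
$$\big|\langle u,\Phi_j(s')\rangle-(1-\delta_j^2/2)\langle u,\Phi_j(s)\rangle\big|<\delta_j^2/64. \tag{5}$$
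The expression inside the absolute value equals $\langle y,\Phi_j(s')\rangle$, where $y$ is the component of $u$ orthogonal to $\Phi_j(s)$. In particular, the cell contains the line spanned by $\Phi_j(s)$.

**Lemma 10.** Let $s\ne s'$, $u\in\Omega_j(s)$ and $u'\in\Omega_j(s')$. If $|\langle u,\Phi_j(s)\rangle|\ge1/8$, then $\|u-u'\|\ge\delta_j/50$.

**Proof.** Put $x=\langle u,\Phi_j(s)\rangle$ and $x'=\langle u',\Phi_j(s')\rangle$. Take the inner products of $u-u'$ with $\Phi_j(s)-\Phi_j(s')$ and with $\Phi_j(s)+\Phi_j(s')$. By (5) and $\delta_j^2\le2$, they give
$$\|u-u'\|\ge\delta_j\Big(\frac{|x+x'|}2-\frac1{32}\Big),\qquad\|u-u'\|\ge\frac{|x-x'|}2-\frac1{32}.$$
One of $|x+x'|$ and $|x-x'|$ is at least $1/8$. Hence $\|u-u'\|\ge\min\{\delta_j,1\}/32\ge\delta_j/50$. ∎

### C.2 One Smooth Loss for All Samples

Fix infinitely differentiable, nondecreasing functions $\psi,\varphi:\mathbb R\to[0,\infty)$ with the following properties:

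- $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$.
- $\varphi$ is constant on $(-\infty,-1]$ and on $[1,\infty)$, and $\varphi'=1$ on $[-1/2,1/2]$.

We use the dimension-free form of Whitney's extension theorem [22, 23]. Suppose that a function $a$ and a vector field $A$ on a subset of a Euclidean space satisfy, for all $p,p'$ in the subset,
$$|a(p)-a(p')-\langle A(p'),p-p'\rangle|\le M\|p-p'\|^2,\qquad\|A(p)-A(p')\|\le M\|p-p'\|.$$
Then there is a $CM$-smooth function on the whole space with value $a$ and gradient $A$ on the subset.

**Lemma 11.** There are $C$-smooth functions $G_j$, for $0\le j<J$, and $T_z$, for $1\le z\le2n$, such that for every $s$,
$$G_j(u,v)=\psi(\langle u,\Phi_j(s)\rangle)\,\varphi(\langle v,\Phi_{j+1}(s)\rangle)\quad\text{for }u\in\Omega_j(s),\ v\in\Omega_{j+1}(s),$$
$$T_z(u,v)=2\cdot\mathbf 1\{s_z=0\}\,\psi(\langle u,\Phi_J(s)\rangle)\,\varphi(\langle v,e_*\rangle)\quad\text{for }u\in\Omega_J(s)\text{ and all }v.$$

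**Proof.** Fix one of the functions to be constructed, taking $j=J$ in the case of $T_z$. Let $g_s$ be the corresponding right side, regarded as a function on the whole space. Its value, gradient and Hessian are bounded by $C$. Let $p=(u,v)$ lie in the domain prescribed for $s$, and $p'$ in that for $s'\ne s$. We claim that
$$|g_s(p)-g_{s'}(p)|\le C\|p-p'\|^2,\qquad\|\nabla g_s(p)-\nabla g_{s'}(p)\|\le C\|p-p'\|. \tag{6}$$

If $|\langle u,\Phi_j(s)\rangle|<1/8$, then (5) gives $|\langle u,\Phi_j(s')\rangle|<1/4$, so both functions vanish near $p$. Otherwise Lemma 10 gives $\|p-p'\|\ge\delta_j/50$. For $j=J$ this is at least $1/100$, and (6) follows from boundedness.

For $j<J$, consider any level $i$ and any point of $\Omega_i(s)$. Let $x$ and $\tilde x$ be its inner products with $\Phi_i(s)$ and $\Phi_i(s')$. Each $\theta\in\{\psi,\varphi,\psi',\varphi'\}$ satisfies $|\theta(x)-\theta(\tilde x)|\le C\delta_i^2$, by the following cases:

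- If $\delta_i\ge1$, this follows from boundedness.
- If $\delta_i<1$ and $|x|\ge3$, then (5) shows that $\tilde x$ has the sign of $x$ and $|\tilde x|>1$, so $\theta(x)=\theta(\tilde x)$.
- If $|x|<3$, then (5) gives $|x-\tilde x|\le2\delta_i^2$, and $\theta$ is Lipschitz.

Apply this at levels $j$ and $j+1$. The difference of values in (6) is at most $C(\delta_j^2+\delta_{j+1}^2)$, and the difference of gradients is at most $C(\delta_j+\delta_{j+1})$. Since $\delta_{j+1}\le3\delta_j\le150\|p-p'\|$, this proves (6).

Taking $p=p'$ shows that the prescribed values and gradients agree where the domains overlap. Together with Taylor's theorem for $g_{s'}$, (6) verifies the hypotheses of the extension theorem. ∎

Let $r=C_0\sqrt J$, where $C_0$ is a sufficiently large absolute constant. Define $h(w)=\|w\|^2/2$ for $\|w\|\le r$, and $h(w)=r\|w\|-r^2/2$ otherwise. Let $\chi(w)=\chi_0(\|w\|/r)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
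$$F(w,z)=h(w)-\langle w_0,e_0+e_z\rangle-\chi(w)\Big[\sum_{j<J}G_j(w_j,w_{j+1})+T_z(w_J,w_{J+1})\Big].$$

Each block appears in at most two terms of the bracket, so the bracket is $C$-smooth. Its value and gradient vanish at $0$. On the ball of radius $2r$ they are therefore bounded by $Cr^2$ and $Cr$. Also $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$.

It follows that $F(\cdot,z)$ is $C$-smooth, $Cr$-Lipschitz and bounded below by $-Cr^2$, with $F(0,z)=0$. For suitable absolute constants $C_1,C_2$, the loss
$$f(w,z)=\frac{F(rw,z)+C_1r^2}{C_2r^2} \tag{7}$$
is $\frac12$-Lipschitz and defines a problem in $\mathcal P_d$. A gradient of norm $1/5$ for $F$ corresponds to a gradient of norm $1/(5C_2r)\ge c/\sqrt{\log n}$ for $f$. We work with $F$ from now on.

### C.3 The Empirical and Population Risks

Fix a sample with count vector $s$. Write $x_j=\langle w_j,\Phi_j(s)\rangle$ for $j\le J$, and $x_{J+1}=\langle w_{J+1},e_*\rangle$. Call $w$ *confined* if either $\|w\|>2r$, or $w_j\in\Omega_j(s)$ for all $j\le J$ and $|x_{J+1}|<1/2$. The confined points form an open set.

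**Lemma 12.** On the confined set, the empirical risk of $F$ equals
$$\bar F(w)=h(w)-\lambda_sx_0-\chi(w)\sum_{j<J}\psi(x_j)\varphi(x_{j+1}), \tag{8}$$
and the population gradient of $F$ has norm at least $1/5$.

**Proof.** Every example $z$ in the sample has $s_z\ge1$, so Lemma 11 gives (8). At least half of the $2n$ possible examples have $s_z=0$. On the confined set, the population risk is therefore
$$h(w)-\langle w_0,m\rangle-\chi(w)H(w),\qquad H(w)=\sum_{j<J}\psi(x_j)\varphi(x_{j+1})+\alpha\,\psi(x_J)\varphi(x_{J+1}),$$
where $m=e_0+\frac1{2n}\sum_ze_z$ and $\alpha\in[1,2]$.

Suppose that $\|w\|\ge r$. We have $|H|\le CJ$ and $\|\nabla H\|\le C\sqrt J$, with constants independent of $C_0$. The gradient norm is at least
$$r-\sqrt2-C\sqrt J-CJ/r,$$
which exceeds $1$ when $C_0$ is large.

Suppose that $\|w\|<r$. Let $j$ be the first index with $x_j<1/2$, which exists because $|x_{J+1}|<1/2$. Differentiate in the unit direction that defines $x_j$. The term containing $\psi(x_j)$, if present, contributes a nonpositive amount.

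If $j=0$, the derivative is at most
$$x_0-\langle m,\Phi_0(s)\rangle\le\tfrac12-\tfrac1{\sqrt2}<-\tfrac15.$$
If $j\ge1$, then $\psi(x_{j-1})=1$ and the derivative is at most $x_j-\varphi'(x_j)$. This is at most $-1/2$, both when $|x_j|\le1/2$ and when $x_j<-1/2$. ∎

### C.4 Proof of Theorem 7

Let $V_s$ be the subspace of points with $w_j\in\mathbb R\,\Phi_j(s)$ for all $j\le J$ and $w_{J+1}=0$. Every point of $V_s$ is confined. By (8), the empirical gradient at a point of $V_s$ lies in $V_s$. By induction, a span algorithm never leaves $V_s$. Lemma 12 and the scaling (7) complete the proof. ∎

### C.5 Proof of Theorem 8

Let $U$ be block diagonal, with independent Haar orthogonal blocks $U_0,\dots,U_{J+1}$, and use the loss $F(U^\top w,z)$. Condition on the sample, the randomness of the algorithm, and the vectors $U_j\Phi_j(s)$ for $j\le J$.

By (8), these data determine the function $\bar F(U^\top w)$. Run the algorithm on this function. It produces at most $q+1$ points, including its output, and all of them are fixed under the conditioning. We show that $U^\top w$ is confined for every such point $w$, with probability at least $9/10$.

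Only points with $\|w\|\le2r$ need attention. For $j\le J$, the component $y$ of $U_j^\top w_j$ orthogonal to $\Phi_j(s)$ is conditionally uniform on a sphere of radius at most $2r$ in a space of dimension $b-1$. The projection of $\Phi_j(s')$ onto that space has norm at most $\delta_j$. By concentration on the sphere and Lemma 9, condition (5) fails for a given $s'$ with probability at most
$$2\exp(-cb\,\delta_j^2/r^2)\le2\exp(-A\|s-s'\|_1),\qquad A=\frac{c'b}{Jn^2},$$
where $c'>0$ is an absolute constant. Here we used $\|s-s'\|^2\ge\|s-s'\|_1$, which holds for integer vectors.

At most $(4n)^k$ count vectors lie at $\ell_1$ distance $k$ from $s$. If $4ne^{-A}\le1/2$, it follows that
$$\mathbb P\big(U_j^\top w_j\notin\Omega_j(s)\big)\le2\sum_{k\ge1}(4ne^{-A})^k\le16ne^{-A}.$$
The vector $U_{J+1}e_*$ is still uniform under the conditioning, so
$$\mathbb P\big(|\langle w_{J+1},U_{J+1}e_*\rangle|\ge1/2\big)\le2e^{-cb/r^2}\le2e^{-A}.$$
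The total failure probability is at most $16n(J+2)(q+1)e^{-A}$. The assumption on $d$ makes $A$ an arbitrarily large constant multiple of $\log(nq)$, so this probability is at most $1/10$.

When all the points are confined, the true empirical risk agrees with $\bar F(U^\top w)$ in a neighborhood of each query. By induction on the queries, the true run coincides with the run just analyzed. By Lemma 12, its output has a population gradient of norm at least $1/5$.

Averaging yields a fixed $U$ for which this happens with probability at least $9/10$ over the sample and the algorithm. The scaling (7) completes the proof. ∎
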